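# How Many Seen Opponents Cover Every Unseen One?

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context opponent modeling trains on a finite library of opponents. At deployment it recognizes the current opponent by likelihood and plays the response stored for the recognized member. Existing theory says which member an unseen opponent is mistaken for, but not whether the mistake is harmless. We call a library *ε-universal* if the mistake costs at most ε against every opponent, and we determine how large such a library must be. For games with $m$ responses and $n\ge m$ opponent actions, the worst-case size is $\exp(\Theta(\varepsilon^{-2}\log m\log n))$, provided ε is small and $\varepsilon^{-2}\log n\le m^{1/15}$. Thus an $N\times N$ game can require $N^{\Theta(\log N)}$ training opponents at constant accuracy, although $N$ opponents already exhibit all the best responses. Our library needs a context of only $O(\varepsilon^{-2}\log m)$ observations, and it extends to partially observable stochastic games observed through a fixed policy. We also prove that every matrix game has a finite library that is exactly optimal against all opponents.

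## 1 Introduction

Jing et al. (2024a) introduced **Offline Opponent Modeling** and a Transformer-based method for it, TAO. The agent is trained on opponents $\Pi^{\rm off}$ and their best responses, and is then tested against unknown opponents. Their analysis identifies an ideally trained TAO with **Posterior Sampling in Opponent Modeling (PSOM)**. This algorithm samples a member of $\Pi^{\rm off}$ from the posterior given the opponent's observed actions, then plays that member's best response.

TAO performs notably well against *unseen* opponents. In that case the theory says that PSOM settles on the member nearest in Kullback–Leibler (KL) divergence. The response to that member can be poor, and more context does not repair it. The designer does, however, choose the library. This raises a question:

> Can finitely many seen opponents make PSOM play well against every unseen opponent, and how many are needed?

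A natural guess is one opponent per best response, suitably placed. We show that even polynomially many per response can be too few. Likelihood reacts to features of the opponent that are irrelevant to the current decision. We construct games in which the library can prevent these features from overriding the relevant ones only by representing all their combinations. A library of exponentially tilted opponents matches the resulting lower bound.

Proofs are in Appendix B, and **related work** is discussed in Appendix A.

## 2 Problem Formulation

We begin with one-step games. The controlled agent has $m$ responses, with payoff vectors $u_1,\dots,u_m\in[0,1]^n$, where $n\ge2$. An opponent is a distribution $q\in\Delta_n$ over its $n$ actions. The regret of a mixed response $x\in\Delta_m$ is
$$\operatorname{Reg}(x,q)=\max_a\langle u_a,q\rangle-\sum_a x_a\langle u_a,q\rangle .$$
We write $L(q,p)=-\sum_jq_j\log p_j$, so that $\mathrm{KL}(q\|p)=L(q,p)-L(q,q)$. Logarithms are natural.

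### 2.1 Universal Opponent Libraries

A **library** consists of distinct opponents $p_1,\dots,p_K$, positive prior weights $\mu_k$, and stored responses $x_k\in\Delta_m$. At least one member must have full support, so that the posterior is always defined.

Given a context of $C$ independent actions $j_1,\dots,j_C\sim q$, PSOM draws $k$ with probability proportional to $\mu_k\prod_c p_k(j_c)$ and plays $x_k$. Let $R_C(q)$ be its expected regret. The library is **ε-universal** if
$$\limsup_{C\to\infty}R_C(q)\le\varepsilon\qquad\text{for every }q\in\Delta_n .$$
Let $K(m,n,\varepsilon)$ be the least size of an ε-universal library, maximized over games with at most $m$ responses and at most $n$ opponent actions.

Our constructions store exact best responses. Our lower bound allows arbitrary stored responses and any prior.

### 2.2 Rationale behind Universality

**Why not just cover the best responses?** Suppose the agent earns 1 for matching a binary action and 0 otherwise. The library $\{(0.51,0.49),\,(10^{-4},1-10^{-4})\}$ exhibits both best responses. Yet $q=(0.1,0.9)$ is recognized as the first member, and the limiting regret is $0.8$.

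**Why not cover all opponents?** A fine net of $\Delta_n$ has size exponential in $n$. We want to know how much can be saved by fitting the library to the game.

**Relationship with TAO.** In a one-step game the opponent has no observations. The independence hypothesis in Theorem 3.1 of Jing et al. (2024a) is therefore automatic, and our one-step results concern exactly the algorithm that they identify with TAO.

## 3 Universal Libraries for Posterior Sampling

### 3.1 Offline Stage: Tilted Opponents

For $\theta\in\mathbb R^n$, let $\psi(\theta)=\log\sum_je^{\theta_j}$ and $p_\theta(j)=e^{\theta_j-\psi(\theta)}$. Let $D$ be the list of the $2m$ vectors $\pm u_a$. The **tilted library** with step $\eta$ and length $T$ consists of the opponents
$$p_\theta,\qquad \theta=\eta(v_1+\dots+v_T),\qquad (v_1,\dots,v_T)\in D^T .$$
Its prior is induced by the uniform distribution on $D^T$. Each member stores a best response to itself. Deployment is ordinary PSOM.

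### 3.2 Extension to Stochastic Games

Consider a finite partially observable stochastic game with horizon $H$, returns in $[0,1]$, and $A\ge2$ opponent actions per step. The opponent's policy $\pi$ may depend on its whole history of observations and actions. Fix $m$ response policies, and measure regret against the best of them.

Against response $a$, an opponent trajectory $\tau$ has probability $w_a(\tau)\pi(\tau)$. Here $\pi(\tau)$ is the product of the opponent's action probabilities, and $w_a$ does not depend on $\pi$. We assume that the context consists of independent opponent trajectories, collected by a fixed **probe policy** whose weights $w_0$ satisfy
$$w_a\le\kappa w_0\qquad\text{for all }a.$$
Choosing a response uniformly at random in each episode gives $\kappa\le m$. If the controlled agent cannot influence the opponent's observations, then $\kappa=1$ and PSOM's own play serves as the probe.

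### 3.3 Theoretical Analysis

We first bound the regret of the tilted library at finite context length.

**Theorem 3.1** (A quasi-polynomial library suffices). *Let $0<\varepsilon\le1$, $\eta=\varepsilon/4$ and $T=\lceil32\varepsilon^{-2}\log n\rceil$. The tilted library has at most $(2m)^T$ members and satisfies*
$$R_C(q)\le\varepsilon\qquad\text{for every }q\in\Delta_n\text{ and every }C\ge32\varepsilon^{-2}\log(2m).$$

The required context length depends on neither $n$ nor $K$. Intuitively, if a sampled member misjudges some payoff, then replacing one of its $T$ tilts produces a more likely member.

Our main result is that no design can do substantially better.

**Theorem 3.2** (A quasi-polynomial library is necessary). *There are absolute constants $c,\varepsilon_0,m_0>0$ with the following property. If $m_0\le m\le n$, $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-2}\log n\le m^{1/15}$, then*
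$$K(m,n,\varepsilon)\ge\exp\!\big(c\,\varepsilon^{-2}\log m\log n\big).$$
*Hence $\log K(m,n,\varepsilon)=\Theta(\varepsilon^{-2}\log m\log n)$ throughout this range.*

This cost is caused by recognition. An agent that knows the payoffs and selects a stored response by its empirical payoff needs only $m$ stored responses.

The tilted library grows without bound as $\varepsilon\to0$. Nevertheless, in each fixed game the smallest universal library stays bounded.

**Theorem 3.3** (A finite library can be exact). *Every one-step game has a finite $0$-universal library.*

So a finite model, misspecified for all but finitely many opponents, can yield asymptotically optimal play against all of them.

**Theorem 3.4** (Stochastic games). *In the setting of Section 3.2, for every $0<\varepsilon\le1$ there is an ε-universal library with at most*
$$(2m)^{\lceil8\kappa^2\varepsilon^{-2}H\log A\rceil}$$
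*members, regardless of the numbers of states and observations.*

For $\kappa=1$, this is optimal up to a constant in the exponent whenever $n=A^H$ lies in the range of Theorem 3.2. To see this, let the opponent spell out one of $A^H$ actions in $H$ moves, while the controlled agent commits to a response at the start.

## 4 Concluding Remarks

Recognition-based opponent modeling can be made to generalize to all unseen opponents purely by choosing the training opponents. In one-step games a finite choice gives exact optimality, and the worst-case price of constant accuracy is quasi-polynomial. That price is paid in the offline library, while the deployment context stays logarithmic. **Limitations and future work** are discussed in Appendix C.

## A Related Work

**Opponent libraries.** Posterior concentration on KL minimizers goes back to Berk (1966), and Jing et al. (2024a,b) analyze it for in-context opponent recognition. Bard et al. (2013) select from a portfolio of responses by estimated payoff. Rahman et al. (2024) design training populations that exhibit a minimal set of best responses. Theorem 3.2 shows that likelihood-based selection can require superpolynomially more than such a set. Nguyen et al. (2026) report that library-based methods plateau against opponents that they cannot represent. We know of no earlier bounds on the size of a universal library.

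**Sparse approximation.** Althöfer (1994) and Lipton et al. (2003) give quasi-polynomial sets that *contain* a payoff approximation of every mixed strategy. Alon et al. (2014) study the associated covering numbers, and our Lemma B.4 is a routine packing estimate of that kind. These results imply neither of our bounds. Likelihood need not select the good approximation, and a universal library is not required to approximate payoffs.

**Loss minimization and moment matching.** Theorem 3.1 builds on the principle that a mismatched moment yields a loss-reducing update (Dudík et al., 2007; Trevisan et al., 2009). The closest result is by Błasiok et al. (2023), who obtain multicalibration from loss minimization either with a size penalty or outside a distribution-dependent set of model sizes. We need one finite class to work for all distributions under posterior sampling. For this we use a replacement step, as in sparse optimization (Shalev-Shwartz et al., 2010). Theorem 3.4 uses the maximum causal entropy policies of Ziebart et al. (2010).

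**Voronoi geometry.** Recognition regions are Bregman Voronoi cells (Nielsen et al., 2007). DiCicco et al. (2024) bound the number of Euclidean prototypes needed to represent Boolean functions. The proof of Theorem 3.3 adapts the protecting balls of three-dimensional mesh generation (Murphy et al., 2001; Abdelkader et al., 2020) to KL divergence in arbitrary dimension.

## B Detailed Theoretical Analysis

### B.1 Recognition in the Long-Context Limit

Call a member **nearest** to $q$ if it minimizes $L(q,\cdot)$ over the library. Each member is the unique nearest member to itself.

**Lemma B.1.** *A library is ε-universal if and only if $\operatorname{Reg}(x_k,q)\le\varepsilon$ whenever $p_k$ is nearest to $q$.*

*Proof.* By the law of large numbers, the posterior mass of the members that are not nearest tends to zero almost surely. This proves sufficiency.

Conversely, let $p_k$ be nearest to $q$, and put $q_t=(1-t)q+tp_k$ for $0<t<1$. Since $L$ is affine in its first argument, $p_k$ is the unique nearest member to $q_t$. Universality gives $\operatorname{Reg}(x_k,q_t)\le\varepsilon$. Now let $t\to0$. ∎

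### B.2 Proof of Theorem 3.1

Put $d(q,p)=\max_{v\in D}\langle v,q-p\rangle$. This pseudometric is bounded by total variation distance. A best response to $p$ has regret at most $2d(q,p)$ against $q$.

For any distribution $y$ and any $v\in D$, we have
$$L(y,p_\theta)=\psi(\theta)-\langle\theta,y\rangle, \tag{1}$$
$$L(y,p_{\theta+\eta v})\le L(y,p_\theta)-\eta\langle v,y-p_\theta\rangle+\eta^2/8. \tag{2}$$
Inequality (2) is Hoeffding's lemma, since the entries of $v$ lie in an interval of length one.

Fix a context with empirical distribution $\hat q$, and write $F(\theta)=L(\hat q,p_\theta)$. PSOM is equivalent to drawing $(v_1,\dots,v_T)$ with probability proportional to $e^{-CF(\theta)}$. This law is invariant under permutations of the $T$ positions. Let $\theta'=\theta-\eta v_T$.

**Adding the last tilt.** A distribution $\rho_i\propto e^{-CF_i}$ on $2m$ points satisfies $C(F_i-\min F)\le-\log\rho_i$. Its mean of $F$ is therefore at most $\min F+\log(2m)/C$. Apply this to the conditional law of $v_T$ given the other tilts, and use (2):
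$$\mathbb EF(\theta)\le\mathbb EF(\theta')-\eta\,\mathbb Ed(\hat q,p_{\theta'})+\frac{\eta^2}8+\frac{\log(2m)}C. \tag{3}$$

**Removing the last tilt.** Apply (2) with $v=-v_T$, and then use permutation invariance:
$$\mathbb EF(\theta')\le\mathbb EF(\theta)+\frac1T\,\mathbb E\langle\theta,\hat q-p_\theta\rangle+\frac{\eta^2}8. \tag{4}$$
By (1), $\langle\theta,\hat q-p_\theta\rangle=L(p_\theta,p_\theta)-L(\hat q,p_\theta)\le\log n$.

**Combining the two.** Taking $y=p_\theta$ in (2) gives $\mathrm{KL}(p_\theta\|p_{\theta'})\le\eta^2/8$. Pinsker's inequality then gives $d(p_\theta,p_{\theta'})\le\eta/4$. Adding (3) and (4), we obtain
$$\mathbb Ed(\hat q,p_\theta)\le\frac1\eta\left(\frac{\log n}T+\frac{\log(2m)}C\right)+\frac\eta2. \tag{5}$$
With the stated parameters, the right side is at most $3\varepsilon/8$.

Finally, average over the context. The sub-Gaussian maximal inequality gives $\mathbb Ed(q,\hat q)\le\sqrt{\log(2m)/(2C)}\le\varepsilon/8$. Hence $R_C(q)\le2(3\varepsilon/8+\varepsilon/8)=\varepsilon$. ∎

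### B.3 Proof of Theorem 3.2

Library members may have arbitrarily small probabilities, so their log-likelihoods can be arbitrarily sensitive to the opponent. Part (b) of the first lemma controls recognition despite this, by building a new opponent from the recognized member itself.

**Lemma B.2.** *Let a library be ε-universal with $\varepsilon>0$, and let $s$ be a member nearest to $q$.*

*(a) If response $a$ beats every other response by at least $2\varepsilon$ against $q$, then $\operatorname{Reg}(a,s)\le2\varepsilon$.*

*(b) If $\tilde s$ is a distribution with $\mathrm{KL}(\tilde s\|s)<\infty$, and $s'$ is a member nearest to $(q+\tilde s)/2$, then $\mathrm{KL}(\tilde s\|s')\le\mathrm{KL}(\tilde s\|s)$.*

*Proof.* (a) By Lemma B.1, the response $x$ stored for $s$ has regret at most ε against both $q$ and $s$. The first bound forces $x_a\ge1/2$. The second gives $x_a\operatorname{Reg}(a,s)\le\varepsilon$.

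(b) We have $L(q,s')+L(\tilde s,s')\le L(q,s)+L(\tilde s,s)<\infty$ and $L(q,s)\le L(q,s')$. Hence $L(\tilde s,s')\le L(\tilde s,s)$. ∎

The next lemma is the main step. It builds a game in which a large family of opponents, all with the *same* best response, must be recognized as pairwise different members. Throughout, $G=600$ and $0<\delta\le1/104$.

**Lemma B.3.** *Suppose $f_1,\dots,f_M\in\{\pm1\}^B$ and $\mathcal Q\subset\Delta_B$ satisfy:*

1. *$|\langle f_i,q\rangle|\le G\delta$ for all $i$ and all $q\in\mathcal Q$;*
2. *for distinct $q,q'\in\mathcal Q$, some $i$ has $|\langle f_i,q-q'\rangle|\ge26\delta$.*

*Put $\varepsilon=\delta/(160(G+1))$. There is a game with at most $8(2G+1)M$ responses and at most $2(2G+1)MB$ opponent actions in which every ε-universal library has at least $|\mathcal Q|$ members.*

*Proof.* **The game.** Let $2^k$ be the least power of two exceeding $(2G+1)M$, and let $E=\mathbb F_2^k\setminus\{0\}$. Assign to each $e\in E$ a test $g_e=f_i-t$, with $i\in[M]$ and threshold $t\in\{-G\delta,\dots,(G-1)\delta,G\delta\}$, so that every pair $(i,t)$ occurs.

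An opponent action is a pair $(\alpha,j)\in\mathbb F_2^k\times[B]$. Let $\chi_e(\alpha)=(-1)^{e\cdot\alpha}$, and regard $\chi_e$, $f_i$ and $g_e$ as functions of $(\alpha,j)$. Set
$$\gamma=\frac1{20(G+1)},\qquad\beta=(2G+2)\gamma\delta=\frac\delta{10}.$$
There is one *safe* response, with constant payoff $(2G+1)\gamma\delta$. For each $e\in E$ and signs $\sigma,\sigma'$, there is a response $(e,\sigma,\sigma')$ with payoff
$$\sigma\chi_e(\alpha)+\sigma'\gamma g_e(j).$$
Informally, a slight bias in $\alpha$ announces which test of $j$ matters.

These payoffs lie in $[-2,2]$, and $u\mapsto(u+2)/4$ maps them into $[0,1]$. We work with the unscaled payoffs, for which the tolerance is $\varepsilon'=4\varepsilon=\gamma\delta/2$.

Fix an $\varepsilon'$-universal library. For $q\in\mathcal Q$, let $\bar q$ be the product of the uniform distribution on $\mathbb F_2^k$ with $q$, and let $s$ be a member nearest to $\bar q$. We will prove
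$$|\langle f_i,\bar q-s\rangle|<13\delta\qquad\text{for all }i. \tag{6}$$
By condition 2, distinct elements of $\mathcal Q$ then have distinct nearest members, which proves the lemma.

**Step 1: the recognized member is nearly unbiased.** Against $\bar q$, every response other than the safe one earns at most $2G\gamma\delta$. The safe response thus leads by at least $\gamma\delta=2\varepsilon'$. Lemma B.2(a) gives
$$|\langle\chi_e,s\rangle|+\gamma|\langle g_e,s\rangle|\le\beta\qquad\text{for all }e\in E. \tag{7}$$
Taking the thresholds $\pm G\delta$ shows that $|\langle f_i,s\rangle|\le(G+2)\delta$ for all $i$.

Suppose (6) fails for some $i$, and write $z=\langle f_i,s\rangle$. We may assume $\langle f_i,\bar q\rangle\ge z+13\delta$. The other case follows by reversing the signs of $f_i$, the thresholds and $\sigma'$. Choose a multiple $t$ of $\delta$ with
$$z+4\delta\le t<z+5\delta .$$
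Then $-G\delta\le t\le\langle f_i,\bar q\rangle\le G\delta$, so $g_e=f_i-t$ for some $e\in E$. Fix this $e$.

**Step 2: an opponent for which test $e$ matters.** Define the distributions
$$\tilde s=s\cdot\big(1+\delta(\chi_e-\langle\chi_e,s\rangle)\big),\qquad y=(\bar q+\tilde s)/2 .$$
Since KL divergence is bounded by chi-square divergence, $\mathrm{KL}(\tilde s\|s)\le\delta^2$. For any function $h$,
$$\langle h,\tilde s-s\rangle=\delta\operatorname{Cov}_s(h,\chi_e).$$
In particular, passing from $s$ to $\tilde s$ changes the mean of each test by at most $\delta$. Using (7) and $\chi_e\chi_{e'}=\chi_{e+e'}$, we also get
$$\langle\chi_e,\tilde s\rangle\ge-\beta+\delta(1-\beta^2)\ge8\beta,$$
$$|\langle\chi_{e'},\tilde s\rangle|\le\beta+\delta(\beta+\beta^2)\le2\beta\qquad(e'\in E,\ e'\ne e).$$
Averaging with $\bar q$ yields:

- $\langle\chi_e,y\rangle\ge4\beta$, and $|\langle\chi_{e'},y\rangle|\le\beta$ for $e'\ne e$;
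- $\gamma|\langle g_{e'},y\rangle|\le(2\beta+\gamma\delta)/2\le2\beta$ for every $e'\in E$;
- $\langle f_i,y\rangle\ge z+6\delta$, so $\langle g_e,y\rangle\ge\delta$.

Against $y$, the response $(e,+,+)$ therefore earns at least $4\beta$ and beats $(e,+,-)$ by at least $2\gamma\delta$. Every remaining response earns at most $3\beta$. So $(e,+,+)$ leads all others by at least $2\varepsilon'$.

Let $s'$ be a member nearest to $y$. Lemma B.2(a) gives
$$\operatorname{Reg}\big((e,+,+),s'\big)\le2\varepsilon'. \tag{8}$$

**Step 3: recognition cannot move far enough.** Lemma B.2(b) gives $\mathrm{KL}(\tilde s\|s')\le\delta^2$. By Pinsker's inequality, $\|\tilde s-s'\|_1\le\sqrt2\,\delta$. Hence
$$\langle f_i,s'\rangle\le z+(1+\sqrt2)\delta\le t-\delta .$$
Against $s'$, the response $(e,+,-)$ thus beats $(e,+,+)$ by at least $2\gamma\delta=4\varepsilon'$. This contradicts (8) and proves (6). ∎

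It remains to find a large family $\mathcal Q$.

**Lemma B.4.** *Let $\lambda=104\delta$ and $\ell=\lfloor\log M/(4\lambda^2)\rfloor$. Suppose $\log M\ge72$, $4\ell\le\sqrt B$ and $16\ell\log B\le\sqrt M$. Then the hypotheses of Lemma B.3 can be met with $|\mathcal Q|\ge B^{\ell/4}/2$.*

*Proof.* We have $\lambda\le1$ and $\ell\lambda^2\ge(\log M)/8\ge9$.

Among the $\ell$-subsets of $[B]$, the fraction meeting a given one in at least $\ell/2$ points is at most $2^\ell(\ell/B)^{\ell/2}\le B^{-\ell/4}$. Greedy selection therefore gives at least $B^{\ell/4}$ subsets with pairwise intersections below $\ell/2$. Let $\mathcal Q_0$ consist of the uniform distributions on these subsets. Choose all entries of $f_1,\dots,f_M$ as independent uniform signs.

For condition 1, Hoeffding's inequality shows that a given $q\in\mathcal Q_0$ violates it with probability at most $2Me^{-\ell G^2\delta^2/2}\le2/M\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of $\mathcal Q_0$ satisfies it.

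For condition 2, fix distinct $q,q'\in\mathcal Q_0$ and an index $i$. Then $S=\ell\langle f_i,q-q'\rangle$ is a sum of $r$ independent signs, with $\ell\le r\le2\ell$. The Paley–Zygmund inequality, applied to $e^{\lambda S}$, gives
$$\Pr\!\left[e^{\lambda S}\ge\tfrac12\cosh^r\lambda\right]\ge\tfrac14(1+\tanh^2\lambda)^{-r}\ge\tfrac14e^{-2\ell\lambda^2}\ge\frac1{4\sqrt M}.$$
On this event, $\lambda S\ge r\lambda^2/3-\log2\ge r\lambda^2/4$, so $S/\ell\ge\lambda/4=26\delta$.

A given pair therefore violates condition 2 with probability at most $e^{-\sqrt M/4}$. There are at most $B^{2\ell}\le e^{\sqrt M/8}$ pairs, so with probability greater than $1/2$ no pair violates it. Fix an outcome in which both events hold, and keep the elements that satisfy condition 1. ∎

To finish the proof of Theorem 3.2, set
$$\delta=160(G+1)\varepsilon,\qquad M=\lfloor m^{1/3}\rfloor,\qquad B=\lfloor\sqrt n\rfloor,$$
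and choose $\varepsilon_0$ so that $\delta\le1/104$. Both $\ell$ and $\log B$ are at most $\varepsilon^{-2}\log n\le m^{1/15}$. For sufficiently large $m_0$, the conditions of Lemma B.4 therefore hold. The game of Lemma B.3 then has at most $m$ responses and at most $\sqrt m\sqrt n\le n$ opponent actions. Thus
$$\log K(m,n,\varepsilon)\ge\frac\ell4\log B-\log2\ge c\,\varepsilon^{-2}\log m\log n .$$
Theorem 3.1 supplies the matching upper bound. ∎

### B.4 Proof of Theorem 3.3

For each $\nu=u_a-u_b$ that has both a positive and a negative entry, call $\{q\in\Delta_n:\langle\nu,q\rangle=0\}$ a **slice**. A slice has dimension $n-2$. We will force a tie in recognition along every slice.

**Lemma B.5.** *There is a finite nonempty set of full-support distributions such that every point of every slice has at least two nearest members.*

*Proof.* If there are no slices, take the uniform distribution. Otherwise the slices cut $\Delta_n$ into a polytopal complex. Let $\Sigma$ be the set of its nonempty closed cells that lie in some slice.

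**Step 1: cover the slices by balls.** An open ball is a set $\{p\in\Delta_n:\mathrm{KL}(c\|p)<r\}$ with $r>0$. It is relatively open and contains its center $c$. The corresponding closed ball, defined with $\le r$, is compact, and its diameter tends to zero with $r$.

We attach to each $F\in\Sigma$ finitely many balls centered in the relative interior of $F$, so that:

1. the open balls attached to $F$ and its faces cover $F$;
2. a closed ball attached to $F$ misses every cell of $\Sigma$ that does not contain $F$;
3. closed balls attached to $F$ and $F'$ meet only if $F\subseteq F'$ or $F'\subseteq F$.

Process the cells in order of nondecreasing dimension. Let $Z$ be the part of $F$ left uncovered by the open balls of its proper faces. It is a compact subset of the relative interior of $F$, so it misses every cell not containing $F$. By property 2, it also misses the closed balls of all earlier cells not contained in $F$. Thus $Z$, if nonempty, has positive distance from all these sets. A finite cover of $Z$ by sufficiently small balls centered in $Z$ preserves properties 1–3. Every vertex in $\Sigma$ becomes a center.

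**Step 2: choose the members.** Fix a slice $S$ with normal $\nu$. Let $(c_i,r_i)_{i\in I}$ be the centers and radii of the balls attached to cells in $S$. These balls cover $S$. Their centers have convex hull $S$ and span $\nu^\perp$. Define the nonempty polyhedron
$$P_S=\{z\in\mathbb R^n:\ \langle c_i,z\rangle\le-L(c_i,c_i)-r_i\ \text{ for all }i\in I\}.$$
A full-support $p$ avoids all these open balls exactly when $\log p\in P_S$.

The minimal faces of $P_S$ are finitely many lines parallel to $\nu$. On each of them, the centers of the tight constraints span $\nu^\perp$. For $q\in S$, the function $\langle q,\cdot\rangle$ is bounded above on $P_S$, so it is maximized along one of these lines.

On such a line, $\psi$ tends to infinity in both directions, because $\nu$ has entries of both signs. At its minimizer $z^*$ on the line, $\langle\nu,p_{z^*}\rangle=0$. Hence $p_{z^*}$ lies in $S$, and so in one of the open balls. This means $z^*-\psi(z^*)\mathbf 1\notin P_S$. Since $z^*\in P_S$, it follows that $\psi(z^*)<0$.

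The line therefore contains two points at which $\psi=0$. They are $\log p^+$ and $\log p^-$ for distinct full-support distributions $p^\pm$. Take all these distributions, over all such lines and all slices, as the members.

**Step 3: no member lies in any open ball.** The member $p^\pm$ lies in the closed ball of every constraint that is tight on its line. By property 3, the cells of these balls form a chain. The largest of them, $W\subseteq S$, contains centers spanning $\nu^\perp$. It therefore has dimension $n-2$ and is maximal in $\Sigma$.

By property 3 again, any ball containing $p^\pm$ is attached to $W$ or to one of its faces. Such a ball is indexed by $I$, and $p^\pm$ avoids the open balls indexed by $I$.

Consequently, every member $p$ satisfies $\log p\in P_S$ for *every* slice $S$. For $q\in S$, the two members on a line that maximizes $\langle q,\cdot\rangle$ over $P_S$ are then both nearest to $q$. ∎

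Use this set as the library, with any positive prior and with pure best responses stored. Fix a member $p$ with stored response $a$. Let $U$ be the set of opponents whose unique nearest member is $p$. This set is convex, contains $p$, and meets no slice.

For any response $b$, put $\nu=u_a-u_b$, so that $\langle\nu,p\rangle\ge0$. If $\nu$ has entries of both signs, then $\langle\nu,\cdot\rangle$ never vanishes on $U$, and so is positive there. Otherwise the full support of $p$ forces $\nu\ge0$. Hence $a$ is a best response throughout $U$.

Every $q$ to which $p$ is nearest is a limit of points $(1-t)q+tp\in U$. So $a$ is a best response to $q$ as well, and Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 3.4

Let $r_a(\tau)\in[0,1]$ be the expected return of response $a$ given the opponent trajectory $\tau$. It does not depend on $\pi$, because $\pi(\tau)$ cancels on conditioning. Trajectories with $w_0=0$ occur under no response and can be ignored. Put
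$$u_a=\frac{w_ar_a}{\kappa w_0}\in[0,1].$$
Write $\langle h,\pi\rangle=\sum_\tau w_0(\tau)\pi(\tau)h(\tau)$ for expectation under the probe, and let $L(\pi,\pi')=\langle-\log\pi',\pi\rangle$. Response $a$ earns $\kappa\langle u_a,\pi\rangle$. The KL divergence between the two trajectory laws is $L(\pi,\pi')-L(\pi,\pi)$. Define $D$ and $d$ as before.

Under the probe, the law of the opponent's next observation, given its history $I_h$ and its action $b$, does not depend on $\pi$. For a function $\theta$ of trajectories, define by backward induction
$$Q(I_H,b)=\theta(I_H,b),\qquad V(I_h)=\log\sum_be^{Q(I_h,b)},\qquad Q(I_h,b)=\mathbb E[V(I_{h+1})\mid I_h,b].$$
Set $\pi_\theta(b\mid I_h)=e^{Q(I_h,b)-V(I_h)}$ and $\psi(\theta)=\mathbb EV(I_1)$. Telescoping gives
$$L(\pi,\pi_\theta)=\psi(\theta)-\langle\theta,\pi\rangle,$$
which is (1).

Next let $v\in D$ and $\pi'=\pi_{\theta+\eta v}$, and let $t$ be the total variation distance between the trajectory laws of $\pi'$ and $\pi_\theta$. By (1) and Pinsker's inequality,
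$$\psi(\theta+\eta v)-\psi(\theta)=\eta\langle v,\pi'\rangle-\mathrm{KL}(\pi'\|\pi_\theta)\le\eta\langle v,\pi_\theta\rangle+\eta t-2t^2\le\eta\langle v,\pi_\theta\rangle+\frac{\eta^2}8 .$$
So (2) holds as well.

Form the tilted library of policies $\pi_\theta$, with $\eta=\varepsilon/(2\kappa)$ and $T=\lceil8\kappa^2\varepsilon^{-2}H\log A\rceil$. Given the true opponent $\pi$, take any sequence in $D^T$ that minimizes $F(\theta)=L(\pi,\pi_\theta)$, and permute it uniformly at random. Minimality gives (3) without the term $\log(2m)/C$, and permutation invariance gives (4).

Since $L\ge0$ and $L(\pi_\theta,\pi_\theta)\le H\log A$, the derivation of (5) now yields
$$d(\pi,\pi_\theta)\le\frac{H\log A}{\eta T}+\frac\eta2\le\frac\varepsilon{2\kappa}.$$
The response stored for any nearest member thus has regret at most $2\kappa\,d(\pi,\pi_\theta)\le\varepsilon$. By the law of large numbers, the posterior concentrates on the nearest members. ∎

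## C Limitations and Future Work

1. Theorem 3.2 concerns a fixed library and prior as the context grows. It does not rule out smaller libraries tuned to one finite context length. Its constants are not optimized, and the proof gives $\varepsilon_0\approx10^{-7}$.
2. Theorem 3.3 gives no size bound. We do not know whether the size of an exact library can be bounded in terms of $m$ and $n$ alone.
3. Theorem 3.4 uses a fixed probe. It does not cover contexts collected by PSOM's own changing responses when those responses affect the opponent's observations.
4. Our libraries are designed with knowledge of the payoffs, and the guarantees are for exact posterior sampling. We do not analyze the training error of a Transformer, and we report no experiments.
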